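# When Public Information Helps Consumers in Every Supply Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Does public information still help consumers when a good reaches them through intermediaries? Kuwahara (2026) gives the exact condition for a single monopolist. We keep that paper's model of values and information and ask how far its conclusions extend to chains of successive Cournot oligopolies. Information can raise consumer surplus in every chain and market only if demand is real analytic and the slope of Myerson's virtual type never falls by more than one. When all iterated virtual types are nondecreasing, this slope bound is necessary and sufficient, and a weaker condition is necessary and sufficient for total surplus and for industry profit. Neither a convex virtual type nor small equilibrium output is enough. For suitable Beta distributions and long chains, disclosure destroys almost all surplus.

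## 1 Introduction

Most goods pass through several firms, and each of them can react to news. A favorable review of a wine raises what drinkers are willing to pay. The shop, the importer, and the winery all read the review, and all three may raise their prices. An agency that decides whether to publish such information may know a good deal about demand and very little about the firms behind it.

Schlee (1996) showed that even one seller's price response can make information bad for consumers. Kuwahara (2026) settled the case of a monopolist facing regularly distributed types and values that are affine in type. More information always raises consumer surplus exactly when

$$\varphi'+r\varphi''\ge 0 \tag{1}$$

at the relevant cutoffs, where $r$ is the inverse hazard rate and $\varphi$ is the virtual type. That paper reaches three reassuring conclusions. Profit always rises. Consumers gain if $\varphi$ is convex. Under a mild tail condition, they also gain if output is small. How much of this survives when the supply side is unknown?

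This paper allows any number of tiers and any number of Cournot competitors in each tier. Each added tier brings one more derivative of demand into the analogue of (1), so the problem involves infinitely many inequalities of unbounded order. No bound on the length of the chain makes the longer chains redundant (Proposition 1).

Our first result is an obstruction that needs no regularity assumption. If information helps consumers in every chain and market, then the type distribution is real analytic and

$$\varphi'(t)-\varphi'(x)\le 1\qquad\text{whenever }t<x$$

(Theorem 1). Our second result shows that this inequality is the whole answer when all iterated virtual types are nondecreasing, as they are for every Beta$(\alpha,\beta)$ distribution with $\alpha\ge1$. In this class, the infinite list reduces to one test, of lower order than (1). The same test decides whether every firm gains (Theorem 2). A weaker one decides whether total surplus and industry profit rise (Theorem 3).

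None of the three monopoly conclusions extends to all chains. Convexity of $\varphi$ is insufficient even within Kuwahara's Beta family (Corollary 1). With log-concave types and arbitrarily small output, disclosure can destroy all but an arbitrarily small fraction of both consumer surplus and industry profit (Proposition 2).

The hardest case is a long chain of nearly competitive tiers. With $k$ tiers of $n$ firms each and $k/n\to\tau$, output in the class above converges to the fraction $e^{-\tau}$ of efficient output. Its response to news is therefore governed by demand at the break-even type $t$. The surplus from an extra sale is governed by demand at the marginal buyer $x$. Varying $\tau$ pairs $t$ with every higher $x$, so the test compares distant types.

**Related literature.** The closest paper is Kuwahara (2026), from which we take the model and the reduction of information comparisons to convexity. Ivanov (2024) characterizes optimal information about a monopolist's cost, and Agrawal, Feng, and Tang (2026) study revenue guarantees for simple disclosure rules. Farboodi, Haghpanah, and Shourideh (2025) characterize when finer market segmentation monotonically affects welfare. All have one seller. Einy, Moreno, and Shitovitz (2003) study the value of public information in a Cournot duopoly. We seek conditions that hold for all chains at once.

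Our supply side is the successive oligopoly of Greenhut and Ohta (1979), Salinger (1988), and Corbett and Karmarkar (2001). Weyl and Fabinger (2013) study pass-through in vertical markets. Fabinger and Weyl (2018) write inverse demand as a mixture of powers, relate this to complete monotonicity, and observe that marginalization in a supply chain preserves the form. Lemma 1 is a version of their idea. Hinnosaar (2019) uses a related monotonicity condition to solve pricing games on networks. To our knowledge, the obstruction and the two exact tests are new.

Section 2 describes the model, Section 3 states the results, and Section 4 applies them to Beta distributions. The appendix contains the proofs.

## 2 Model

### 2.1 Consumers and the Market State

A unit mass of consumers have unit demand. Their types $\theta\in[0,\bar\theta]$ have distribution $F$, whose density $f$ is positive and twice continuously differentiable on $(0,\bar\theta)$. Write

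$$S=1-F,\qquad P=S^{-1},\qquad r=S/f,\qquad \varphi(\theta)=\theta-r(\theta).$$

Thus $P:[0,1]\to[0,\bar\theta]$ is inverse demand and $\varphi$ is the virtual type of Myerson (1981). We set $S=0$ above $\bar\theta$, and note that

$$\varphi'=2+rf'/f. \tag{2}$$

A *market* consists of a compact metric state space, a full-support prior, continuous functions $a>0$ and $b$ of the state, and a marginal cost $c\ge0$ with $b\le c$. The state $\omega$ is independent of types, and type $\theta$ has value $a(\omega)\theta+b(\omega)$. The *break-even type* is $t=(c-b)/a\ge0$, and *efficient output* is $S(t)$.

For $\ell\in[0,\bar\theta)$, an *$\ell$-market* is one with $t\ge\ell$ in every state. Every market is a $0$-market.

### 2.2 Information

All firms and consumers observe one public message about the state. From now on, $(a,b)$ denotes the posterior mean of the two coefficients and $t=(c-b)/a$. In an $\ell$-market, $t\ge\ell$ after every message.

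A payoff is *increasing in information* if garbling the message (Blackwell, 1953) never raises its expectation.

### 2.3 Pricing and Surplus

A *chain* is a finite sequence $\mathbf n=(n_1,\dots,n_k)$ of positive integers. Tier $j$ has $n_j$ firms. Tier 1 sells to consumers, tier $j<k$ buys from tier $j+1$, and tier $k$ produces at cost $c$. After the message, the firms in each tier take their input price as given and compete in quantities against the demand derived from the tiers below.

Express each price $w$ in type units, as $(w-b)/a$. Profits are then $a$ times the profits in a game that depends on the message only through $t$. An *equilibrium* assigns an output function $q_{\mathbf n}(t)$ to each chain, as follows. For the empty chain, $q_\varnothing=S$. Given $q_{\mathbf n}$, derived inverse demand is

$$P_{\mathbf n}(q)=\sup\{t\ge0:q_{\mathbf n}(t)\ge q\},\qquad q>0,$$

with a negative value if the set is empty. Then $q_{(\mathbf n,n)}(t)$ is total output in a pure-strategy equilibrium of the $n$-firm Cournot game with inverse demand $P_{\mathbf n}$ and unit cost $t$. A tier's behavior thus depends on its input price and on the tiers below it, but not on who supplies it. The chain $(1)$ is Kuwahara's monopoly. Cournot games with identical costs have symmetric equilibria without any concavity assumption (Roberts and Sonnenschein, 1976).

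Let $U(q)=\int_0^q[P(z)-P(q)]\,dz$, so that $U'(q)=r(P(q))>0$. With $q=q_{\mathbf n}(t)$, consumer surplus, industry profit, and total surplus are

$$\mathrm{CS}=aU(q),\qquad \mathrm{PS}=aq[P(q)-t],\qquad \mathrm{TS}=\mathrm{CS}+\mathrm{PS}.$$

A payoff is *robustly increasing above $\ell$* if it is increasing in information in every chain and every $\ell$-market. When $\ell=0$ we simply say *robustly increasing*.

Define the *iterated virtual types* by

$$\varphi_0(\theta)=\theta,\qquad \varphi_{k+1}=\varphi_k-r\varphi_k'.$$

Thus $\varphi_1=\varphi$, and $\varphi_k$ is the marginal revenue of the $k$th successive monopolist. We call $F$ *completely regular* if it is infinitely differentiable and every $\varphi_k$ is nondecreasing on $(0,\bar\theta)$. We assume this only where stated.

**Lemma 1 (Chain output).** *$F$ is completely regular if and only if*

$$P(q)=\bar\theta-\int q^s\,\nu(ds) \tag{3}$$

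*for a positive measure $\nu$ of mass $\bar\theta$ on $(0,\infty)$. In that case $\varphi$ is concave and the equilibrium is unique. Output is zero for $t\ge\bar\theta$, and otherwise solves*

$$\int T(s)\,q^s\,\nu(ds)=\bar\theta-t,\qquad T(s)=\prod_{j=1}^k\Bigl(1+\frac{s}{n_j}\Bigr). \tag{4}$$

## 3 Results

We begin with a limit on any extension of the monopoly result. It applies to every type distribution in the model.

**Theorem 1 (Necessary conditions).** *Suppose that, in some equilibrium, consumer surplus is robustly increasing above $\ell$. Then:*

*(i) $\varphi'(t)-\varphi'(x)\le1$ whenever $\ell<t<x<\bar\theta$.*

*(ii) $F$ is real analytic on $(\ell,\bar\theta)$. Moreover, at each $y<\log S(\ell)$, the Taylor series of $y\mapsto P(e^y)$ has radius of convergence at least $[\log S(\ell)-y]/(2e)$.*

The proof cannot start by iterating first-order conditions, because higher derivatives need not exist and output may jump. Instead, the hypothesis that information helps consumers gives a bound on the slope of derived demand that is uniform over chains. This bound forces both the long-chain limit and analyticity.

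**Corollary 1 (Convex virtual type).** *There are regular distributions with convex virtual type for which consumer surplus is not robustly increasing in any equilibrium. They include arbitrarily small smooth perturbations of the uniform distribution, and Beta$(\alpha,\alpha)$ for every $\alpha\le1/30$.*

Under complete regularity, condition (i) is also sufficient. Since $\varphi$ is then concave, only the endpoints matter. We read $\varphi'(0)$ and $\varphi'(\bar\theta)$ as one-sided limits, and the first may be infinite.

**Theorem 2 (Consumer surplus).** *Let $F$ be completely regular. The following are equivalent:*

*(i) Consumer surplus is robustly increasing above $\ell$.*

*(ii) Every firm's profit is robustly increasing above $\ell$.*

*(iii) The virtual type satisfies*

$$\varphi'(\ell)-\varphi'(\bar\theta)\le1. \tag{5}$$

Condition (1) bounds the curvature of $\varphi$ at each cutoff that the monopolist uses. Condition (5) bounds its total curvature over all types above $\ell$, including types that a given chain never serves. Sufficiency rests on a comparison: at any cost, the virtual type of a chain's derived demand is no steeper than that of final demand.

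**Theorem 3 (Total surplus).** *Let $F$ be completely regular. The following are equivalent:*

*(i) Total surplus is robustly increasing above $\ell$.*

*(ii) Industry profit is robustly increasing above $\ell$.*

*(iii) The function $(\bar\theta-\theta)^2f(\theta)$ is nonincreasing on $(\ell,\bar\theta)$.*

The next result shows that short chains can already overturn the monopoly conclusion, and that long chains cannot be left out.

**Proposition 1 (No length suffices).** *For every $k\ge1$ there is a completely regular distribution with the following property. Consumer surplus is increasing in information in every market and every chain with at most $k$ tiers, but not in some market with $k+1$ successive monopolists.*

For $k=1$, one can take $P(q)=1-(1-\lambda)q^3-\lambda q^8$ with $\lambda<1$ close to one.

Condition (5) always holds when $\ell$ is close to $\bar\theta$. For completely regular distributions, the small-output guarantee therefore extends to all chains if it is stated for *efficient* output. Stated for equilibrium output, it fails, and almost all surplus can be lost.

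**Proposition 2 (Small output, large losses).** *For every $\varepsilon>0$ there are a Beta$(\alpha,\alpha)$ distribution with $\alpha>1$, a two-state market with values $\theta+\omega$, and a chain such that:*

*(i) output is below $\varepsilon$ under every belief;*

*(ii) under full disclosure, expected consumer surplus, industry profit, and total surplus are each less than $\varepsilon$ times their values under no disclosure.*

A monopolist cannot produce such a loss with these distributions. Their inverse hazard rates decrease, so $U(q)\le q\,r(P(q))$ and hence $\mathrm{CS}\le\mathrm{PS}$ under monopoly. Since information raises monopoly profit, at least half of total surplus survives.

## 4 Examples

**Example 1 (The Beta family).** Let types follow Beta$(\alpha,\beta)$. Kuwahara shows that information helps a monopolist's consumers whenever $\alpha\le1$. In chains, that range cannot be enlarged for any $\beta$.

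- If $\alpha>1$, consumer surplus is not robustly increasing. Total surplus and industry profit are robustly increasing above $\ell$ exactly when $\ell\ge(\alpha-1)/(\alpha+\beta)$.
- If $\alpha=1$, consumer surplus and every firm's profit are robustly increasing.
- If $\alpha<1$, both outcomes occur. Consumer surplus is robustly increasing when $\beta=1$, but not when $\beta=\alpha\le1/30$.

In particular, for $F(\theta)=\theta^\alpha$, information helps consumers in every chain and market if and only if $\alpha\le1$. When $\alpha<1$ this distribution has a strictly convex virtual type, so complete regularity is not necessary for a robust gain.

**Example 2 (Beta$(3,3)$).** Consumer surplus is robustly increasing above $\ell$ exactly when $17\ell^3\ge1+\ell$. The threshold is approximately $0.439$. At the threshold, (5) holds with equality, so the constant in Theorem 1(i) cannot be lowered. The threshold for total surplus and industry profit is $1/3$.

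Now let $c=1$, let values be $\theta+\omega$, and let $\omega$ equal $0.6$ or $0.8$ with equal probability. This is the market that Kuwahara uses to illustrate the small-output guarantee, and under monopoly full disclosure maximizes all three surplus measures. In a suitable chain, output is smaller still, and full disclosure lowers all three relative to no disclosure.

## 5 Conclusion

With one seller, the effect of information on consumers depends on a local property of demand. A guarantee for every supply chain requires analytic demand and a global bound on how far the slope of the virtual type falls. For completely regular distributions this bound is exact, and a monotonicity condition on the density is exact for total surplus and industry profit.

Outside that class we have necessary conditions and examples on both sides, but no complete characterization.

## Appendix A: Proofs

### A.1 Preliminaries

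Every payoff has the form $a\,g(t)$. We call $g$ its *profile*. The first lemma is Kuwahara's reduction, in the form that we need.

**Lemma A.1 (Information and convexity).** *If a payoff is increasing in information in every $\ell$-market, its profile is convex on $[\ell,\infty)$. The converse holds for continuous profiles.*

*Proof.* Take two states with $a\equiv1$, arbitrary break-even types in $[\ell,\infty)$, and an arbitrary prior. Comparing full disclosure with no disclosure gives convexity. Conversely, if $g$ is convex, so is its perspective $a\,g((c-b)/a)$. Garbling replaces $(a,b)$ by a conditional mean, so Jensen's inequality applies. ∎

**Lemma A.2 (Adding a tier).** *Consider an $n$-firm Cournot game with unit cost $t$. Suppose that inverse demand $\Phi$ exceeds $t$ on $(0,\hat q)$, equals $t$ at $\hat q>0$, and is below $t$ beyond $\hat q$.*

*(a) In every equilibrium, total output $q$ lies in $(0,\hat q)$. If $\Phi$ is differentiable at $q$, then $\Phi(q)+q\Phi'(q)/n=t$.*

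*(b) Suppose also that $\Phi'$ is continuous and negative on $(0,\hat q)$, and that $\Phi+q\Phi'/n-t$ is positive on $(0,q^*)$ and negative on $(q^*,\hat q)$ for some $q^*\in(0,\hat q)$. Then the unique equilibrium is symmetric, with total output $q^*$.*

*Proof.* (a) At zero output, a firm gains by entering. Above $\hat q$, an active firm makes a loss. At $\hat q$, an active firm gains by halving its output. Hence $q\in(0,\hat q)$. An inactive firm would then gain by entering, so all firms are active. Summing their first-order conditions gives the equation.

(b) The first-order conditions give $q=q^*$ and equal outputs. Conversely, suppose that each rival produces $q^*/n$. A firm that brings total output to $q<\hat q$ has marginal profit $\Phi(q)+\xi q\Phi'(q)-t$, where $\xi$ is its market share. We have $\xi\le1/n$ for $q<q^*$ and $\xi\ge1/n$ for $q>q^*$. Its profit therefore rises up to $q^*$ and falls thereafter. Total output of $\hat q$ or more yields no profit. ∎

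Write $D=q\,d/dq$. Given (3) and a chain, let $T_j(s)=\prod_{i\le j}(1+s/n_i)$, with $T_0=1$. For $q\in(0,1)$, define

$$A_j=\int T_jq^s\,d\nu,\qquad B_j=\int sT_jq^s\,d\nu,\qquad C_j=\int s^2T_jq^s\,d\nu,\qquad m_j=\frac{C_j}{B_j}.$$

We omit the subscript when $j=k$. Then $DA_j=B_j$ and $DB_j=C_j$. The derivative $Dm_j$ is a variance, so $m_j$ is nondecreasing in $q$. Since $T_j$ is nondecreasing, Chebyshev's covariance inequality gives

$$m_j\ge m_0,\qquad B/A\ge B_0/A_0. \tag{6}$$

For any differentiable $\psi$, we have $D[\psi(P(q))]=-(r\psi')(P(q))$. Hence, at $\theta=P(q)$,

$$A_0=\bar\theta-\theta,\qquad B_0=r(\theta),\qquad m_0=\varphi'(\theta)-1. \tag{7}$$

*Proof of Lemma 1.* The rule for $D$ gives $\varphi_k(P(q))=(1+D)^kP(q)$. Under (3), this equals $\bar\theta-\int(1+s)^kq^s\,d\nu$, which decreases in $q$. So $F$ is completely regular.

Conversely, complete regularity gives $\varphi_k\le\varphi_{k-1}\le\dots\le\bar\theta$. For $y<0$,

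$$\frac{d^k}{dy^k}\Bigl\{e^y[\bar\theta-P(e^y)]\Bigr\}=e^y\bigl[\bar\theta-\varphi_k(P(e^y))\bigr]\ge0.$$

Bernstein's theorem states that a function on $(-\infty,0)$ whose derivatives of all orders $k\ge0$ are nonnegative is a positive mixture of the functions $e^{uy}$, $u\ge0$ (Widder, 1941, Chapter IV). This gives (3) with $\nu$ on $[-1,\infty)$. Since $P(0+)=\bar\theta$, there is no mass on $[-1,0]$. Since $P(1-)=0$, total mass is $\bar\theta$.

Concavity of $\varphi$ follows from (7) and the monotonicity of $m_0$. Each $A_j$ increases strictly from zero, and $A_j=A_{j-1}+DA_{j-1}/n_j$. Applying Lemma A.2 tier by tier shows that the equilibrium is unique, and that derived inverse demand after $j$ tiers is $\bar\theta-A_j$ wherever this is nonnegative. At a cost $t\ge\bar\theta$, any production makes a loss. ∎

The next three lemmas assume complete regularity.

**Lemma A.3 (Surplus curvature).** *Fix a chain, and let $I=\{q:\ell<\bar\theta-A(q)<\bar\theta\}$.*

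*(a) The profile of consumer surplus is convex on $[\ell,\infty)$ if and only if $m\le1+m_0$ on $I$. In that case, so is the profile of every firm's profit.*

*(b) If $m\le1+2B/A$ on $I$, the profiles of industry profit and total surplus are convex on $[\ell,\infty)$.*

*Proof.* By (4), $Dt=-B$. The profiles of consumer surplus, industry profit, and the profit of a firm in tier $j$ are

$$g_C=U(q),\qquad g_P=q(A-A_0),\qquad g_j=qB_{j-1}/n_j^2.$$

Their derivatives with respect to $t$ satisfy

$$-g_C'=\frac{qB_0}{B},\qquad -g_P'=\frac{q(A-A_0+B-B_0)}{B},\qquad -g_j'=\frac{1+m_{j-1}}{n_j^2}\cdot\frac{qB_{j-1}}{B}.$$

Each profile is continuous and nonincreasing, and vanishes for $t\ge\bar\theta$. It is therefore convex on $[\ell,\infty)$ exactly when $-g'$ is nondecreasing in $q$ on $I$.

For (a), $D\log(qB_j/B)=1+m_j-m$. The case $j=0$ is the claim about consumers. The claim about firms follows from (6) and the monotonicity of $m_{j-1}$.

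For (b), let $E=2(B-B_0)-(m-1)(A-A_0)$. Differentiation gives

$$D(-g_P')=\frac qB\bigl[E+(m-m_0)B_0\bigr],\qquad D(-g_P'-g_C')=\frac qB\bigl[E+B_0\bigr].$$

By the hypothesis and (6),

$$(m-1)(A-A_0)\le 2B-2A_0B/A\le2(B-B_0).$$

Thus $E\ge0$, and both derivatives are nonnegative. ∎

**Lemma A.4 (Comparison with final demand).** *Fix a chain and $t\in(0,\bar\theta)$, and let $q=q_{\mathbf n}(t)$. There is $\zeta\in(0,S(t)]$ such that*

$$\frac{B(q)}{A(q)}=\frac{B_0(\zeta)}{A_0(\zeta)},\qquad m(q)\le m_0(\zeta).$$

*Proof.* The claim is immediate if $\nu$ is a point mass, so suppose that it is not. We use a crossing argument in the manner of Karlin and Novikoff (1963).

Let $z=S(t)$. Then $A(q)=A_0(z)$ and $q<z$. Let $\sigma$ and $\sigma_\zeta$ be the probability measures proportional to $T(s)q^s\nu(ds)$ and $\zeta^s\nu(ds)$. Their likelihood ratio is

$$\rho_\zeta(s)=\frac{A_0(\zeta)}{A(q)}\,T(s)\,(q/\zeta)^s.$$

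For $\zeta>q$, it is log-concave on $[0,\infty)$, tends to zero at infinity, and has mean one under $\sigma_\zeta$. Hence $\{\rho_\zeta\ge1\}$ is a nonempty compact interval.

For $\zeta=z$, we have $\rho_z(0)=1$, so this interval has the form $[0,s_0]$. Therefore $\int(s-s_0)(\rho_z-1)\,d\sigma_z\le0$, which says that the mean of $\sigma$ is at most that of $\sigma_z$. Since $T$ is strictly increasing, the mean of $\sigma$ exceeds that of $\sigma_q$. By continuity, some $\zeta\in(q,z]$ gives equal means. This is the first claim.

For this $\zeta$, write the interval as $[s_1,s_2]$. Then

$$\int(s-s_1)(s-s_2)(\rho_\zeta-1)\,d\sigma_\zeta\le0.$$

The masses and means agree, so the second moment of $\sigma$ is at most that of $\sigma_\zeta$. Dividing by the common mean gives the second claim. ∎

**Lemma A.5 (Long chains).** *Let $\kappa=\varphi'(\bar\theta)$. Take $\tau n$ tiers of $n$ firms each, where $\tau$ is a positive integer. Let first $n\to\infty$ and then $\tau\to\infty$. At each $t>0$, output tends to zero. After multiplication by positive constants that do not depend on $t$:*

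*(a) the profiles of consumer surplus and of a first-tier firm's profit tend to $S(t)^\kappa$;*

*(b) the profiles of industry profit and total surplus tend to $(\bar\theta-t)S(t)$.*

*Proof.* As $n\to\infty$, $T(s)\uparrow e^{\tau s}$. Hence $A(q)\to A_0(e^\tau q)$ for $q<e^{-\tau}$, and (4) gives $q_{\mathbf n}(t)\to e^{-\tau}S(t)$.

Let $h=qB_0=DU$, which is proportional to a first-tier firm's profit. By (7), $D\log h=1+m_0\to\kappa$ as $q\to0$. Thus $h(e^{-\tau}z)/h(e^{-\tau})\to z^\kappa$ for $z\in(0,1)$. L'Hôpital's rule gives the same limit for $U$, which proves (a).

At $q=e^{-\tau}S(t)$, we have $e^\tau q[P(q)-t]\to(\bar\theta-t)S(t)$ and $e^\tau U(q)\le\bar\theta-P(q)\to0$. This proves (b). ∎

### A.2 Main Results

*Proof of Theorem 1.* Complete regularity is not assumed here. For a given $n$, let $q_j$ and $P_j$ refer to the chain with $j$ tiers of $n$ firms. By Lemma A.1, $U\circ q_j$ is convex on $[\ell,\infty)$ for $j\ge1$. The same holds for $j=0$, since $(U\circ S)'=-S$.

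*Step 1: Output is continuous.* We claim that each $q_j$ vanishes on $[\bar\theta,\infty)$ and is continuous and strictly decreasing on $(\ell,\bar\theta]$. This is true for $j=0$.

If it is true for $j$, then $P_j$ inverts $q_j$ on that range and is at most $\ell$ at larger outputs. Hence $q_{j+1}=0$ on $[\bar\theta,\infty)$, and Lemma A.2(a) gives $0<q_{j+1}<q_j$ on $(\ell,\bar\theta)$. The convex function $U\circ q_{j+1}$ is thus positive on $(\ell,\bar\theta)$ and zero afterward. It must be continuous and strictly decreasing on $(\ell,\bar\theta]$, and so is $q_{j+1}$.

*Step 2: A uniform slope bound.* Fix $\ell'\in(\ell,\bar\theta)$ and define

$$y_j=\log q_j(\ell'),\qquad p_j(y)=\max\{P_j(e^y),\ell'\}.$$

Then $0>y_0>y_1>\cdots$, and $p_j=\ell'$ on $[y_j,\infty)$.

Write $g=U\circ q_j$. For $\ell'\le t'<t<\bar\theta$, convexity and $g(\bar\theta)=0$ give $g(t)/g(t')\le(\bar\theta-t)/(\bar\theta-t')$. Hence

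$$t-t'\le\bar\theta\Bigl[1-\frac{g(t)}{g(t')}\Bigr]\le\bar\theta\log\frac{g(t')}{g(t)}.$$

Equivalently, for $y<y'\le y_j$,

$$0\le p_j(y)-p_j(y')\le\bar\theta\bigl[\log U(e^{y'})-\log U(e^y)\bigr].$$

For each $M$, the functions $p_j$ therefore have a common Lipschitz constant $L_M$ on $[-M,\infty)$, independent of $j$ and $n$.

*Step 3: An approximate recursion.* For $y<y_{j+1}$, output $e^y$ is the equilibrium output of tier $j+1$ at cost $p_{j+1}(y)$. Lemma A.2(a) gives

$$p_j'=n(p_{j+1}-p_j)\qquad\text{on }(-\infty,y_{j+1}). \tag{8}$$

This holds at first almost everywhere. It then holds everywhere, because $p_j$ is locally Lipschitz and the right side is continuous.

The error $\eta_j=p_j+p_j'/n-p_{j+1}$ thus vanishes outside $[y_{j+1},y_j]$. On that interval it equals $p_j-\ell'+p_j'/n$. Take $y\ge-M$ in the interval. There are two cases.

- If $y_{j+1}\ge-M-1$, then (8) and continuity give $p_j(y)-\ell'\le p_j(y_{j+1})-p_{j+1}(y_{j+1})\le L_{M+2}/n$.
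- Otherwise, let $Q=e^{y_{j+1}}$, so that $e^y>2Q$. In the equilibrium at cost $\ell'$, the smallest firm in tier $j+1$ earns at most $Q\bar\theta/n$. By raising total output to $e^y$, it would earn at least $Q[p_j(y)-\ell']$. Hence $p_j(y)-\ell'\le\bar\theta/n$.

In both cases $|\eta_j(y)|=O(1/n)$ almost everywhere, uniformly in $j$. The intervals have disjoint interiors and lie below zero, so for each $M$,

$$\sum_j\int_{-M}^\infty|\eta_j|\,dy=O(1/n). \tag{9}$$

*Step 4: The long-chain limit.* Let $k,n\to\infty$ with $k/n\to\tau\in(0,\infty)$. Take a smooth, compactly supported function $\chi$, and put $\chi_j(y)=\chi(y+j/n)$. Integration by parts gives

$$\int p_{j+1}\chi_{j+1}-\int p_j\chi_j=\int p_j\Bigl(\chi_{j+1}-\frac{\chi_{j+1}'}{n}-\chi_j\Bigr)-\int\eta_j\chi_{j+1}.$$

For $j\le k$, the supports lie in a fixed bounded interval. The first term on the right is $O(n^{-2})$ by Taylor's theorem. Summing over $j<k$ and using (9) yields

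$$\int\bigl[p_k(y-k/n)-p_0(y)\bigr]\chi(y)\,dy\to0.$$

By the common Lipschitz bound, $p_k(y-k/n)\to p_0(y)$ pointwise. Each $p_k$ is nonincreasing, $p_0$ is strictly decreasing below $y_0$, and $\ell'$ was arbitrary. Therefore

$$q_k(t)\to e^{-\tau}S(t)\qquad\text{for every }t\in(\ell,\bar\theta). \tag{10}$$

*Step 5: The slope condition.* By (10), $G(t)=U(e^{-\tau}S(t))$ is a limit of convex functions on $(\ell,\bar\theta)$. Define $x$ by $S(x)=e^{-\tau}S(t)$. Then $dx/dt=r(x)/r(t)$ and $G'(t)=-e^{-\tau}f(t)r(x)$. Using (2),

$$G''(t)=e^{-\tau}\frac{f(t)r(x)}{r(t)}\bigl[1-\varphi'(t)+\varphi'(x)\bigr].$$

As $\tau$ ranges over $(0,\infty)$, $x$ ranges over $(t,\bar\theta)$. This proves (i).

*Step 6: Analyticity.* Iterating (8) shows that $p_0$ is $k$ times differentiable on $(-\infty,y_k)$, with

$$\bigl|p_0^{(k)}\bigr|=n^k\Bigl|\sum_{j=0}^k(-1)^{k-j}\binom kj p_j\Bigr|\le\bar\theta(2n)^k.$$

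Fix $y<\log S(\ell)$ and $0<\tau<\log S(\ell)-y$. Choose $\ell'$ with $\log S(\ell')-\tau>y$, and take $n=\lceil k/\tau\rceil$. By (10), $y_k\to\log S(\ell')-\tau$. For all large $k$, the bound therefore holds on a fixed neighborhood $N$ of $y$, on which $p_0(u)=P(e^u)$. Since $k!\ge(k/e)^k$,

$$\limsup_{k\to\infty}\Bigl(\sup_N\bigl|p_0^{(k)}\bigr|/k!\Bigr)^{1/k}\le 2e/\tau.$$

Thus $p_0$ is analytic at $y$, with radius of convergence at least $\tau/(2e)$. Let $\tau\uparrow\log S(\ell)-y$. Finally, $p_0'<0$ on $N$, so its inverse $\log S$ is analytic. This proves (ii). ∎

*Proof of Corollary 1.* Let $\psi$ be smooth and convex on $[0,1]$, zero on $[1/2,1]$, and not identically zero. For small $\varepsilon>0$, set $r=1-\theta-\varepsilon\psi$ and $S(\theta)=\exp(-\int_0^\theta du/r(u))$. The virtual type $2\theta-1+\varepsilon\psi$ is increasing and convex, but it is not analytic. Theorem 1(ii) applies.

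Now take Beta$(\alpha,\alpha)$ with $\alpha\le1/30$. It is regular and has a convex virtual type (Kuwahara, 2026, Example 1). The function $S(z)$ is proportional to $\int_z^1u^{\alpha-1}(1-u)^{\alpha-1}du$, a Schwarz–Christoffel integral. It maps the lower half-plane conformally onto the triangle with base $[0,1]$ and base angles $\pi\alpha$. It sends infinity to the apex $\rho e^{i\pi\alpha}$, where $\rho=1/(2\cos\pi\alpha)$.

For $0<u<\pi\alpha$, the point $\rho e^{iu}$ lies inside the triangle, because $\rho\sin(\pi\alpha+u)<\rho\sin2\pi\alpha=\sin\pi\alpha$. Hence $P(e^y)$ continues analytically along the segment from $\log\rho$ toward $\log\rho+i\pi\alpha$, and is unbounded near its end. Its radius of convergence at $\log\rho$ is at most $\pi\alpha$.

Theorem 1(ii) would then require $2e\pi\alpha\ge\log(2\cos\pi\alpha)$. The left side is below $0.57$ and the right side is above $0.68$. ∎

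*Proof of Theorem 2.* Assume (5). Fix a chain and $t\in(\ell,\bar\theta)$, and let $q=q_{\mathbf n}(t)$. Lemma A.4, (7), and concavity of $\varphi$ give

$$m(q)\le m_0(S(t))=\varphi'(t)-1\le\varphi'(\bar\theta)\le1+m_0(q).$$

Lemmas A.3(a) and A.1 yield (i) and (ii).

Conversely, either (i) or (ii) makes $S^\kappa$ convex on $(\ell,\bar\theta)$, by Lemmas A.1 and A.5(a). By (2),

$$(S^\kappa)''=\kappa S^{\kappa-2}f^2\,(1+\kappa-\varphi').$$

Hence $\varphi'\le1+\kappa$ on that interval, which is (5). ∎

*Proof of Theorem 3.* Condition (iii) says that $(\bar\theta-\theta)f'\le2f$ on $(\ell,\bar\theta)$. By (2) and (7), this is $m_0\le1+2B_0/A_0$ on $(0,S(\ell))$. Lemma A.4 then gives $m\le1+2B/A$ on $I$ for every chain. Lemmas A.3(b) and A.1 yield (i) and (ii).

Conversely, either (i) or (ii) makes $(\bar\theta-t)S(t)$ convex on $(\ell,\bar\theta)$, by Lemmas A.1 and A.5(b). Its second derivative is $2f-(\bar\theta-t)f'$, so (iii) holds. ∎

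*Proof of Proposition 1.* Choose $s_1$ and $s_2=s_1+5$ such that $(1+s_2)/(1+s_1)=(9/4)^{1/k}$. Then $s_1\ge3$. For $\lambda\in(0,1)$, let

$$P(q)=1-(1-\lambda)q^{s_1}-\lambda q^{s_2}.$$

This is completely regular by Lemma 1. Put $R=T(s_2)/T(s_1)>1$ and $u=\lambda s_2q^5/[(1-\lambda)s_1]$. Then

$$m-m_0=5\Bigl(\frac{Ru}{1+Ru}-\frac{u}{1+u}\Bigr)\le5\,\frac{\sqrt R-1}{\sqrt R+1},$$

with equality at $u=R^{-1/2}$. The right side is at most one exactly when $R\le9/4$.

Each tier contributes a factor $(n_j+s_2)/(n_j+s_1)\le(9/4)^{1/k}$ to $R$. Every chain with at most $k$ tiers therefore satisfies the condition in Lemma A.3(a).

With $k+1$ monopolists, $R>9/4$. As $\lambda\uparrow1$, the output at which $u=R^{-1/2}$ tends to zero, so eventually $A(q)<1$ there. The condition then fails at a positive break-even type, and Lemma A.1 completes the proof. ∎

*Proof of Proposition 2.* We may assume $\varepsilon<1$. Let $\delta=\varepsilon/3$ and $c=1$, so that $t=1-\omega$. Let $t=1/4$ with probability $\delta$, and $t=t_1:=1/2+\delta/8$ otherwise. The prior mean $t_0$ is less than $1/2$.

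By the verification of Example 1 below, Beta$(\alpha,\alpha)$ with $\alpha>1$ is completely regular, and $\kappa=1+1/\alpha\in(1,2)$. For the two limits in Lemma A.5, the ratios of the full-disclosure value to the no-disclosure value are at most

$$\frac{\delta+S(t_1)}{S(t_0)^2}\qquad\text{and}\qquad\frac{2[\delta+S(t_1)]}{S(t_0)}.$$

As $\alpha\to\infty$, types concentrate at $1/2$, so $S(t_0)\to1$ and $S(t_1)\to0$. Fix $\alpha$ so that both bounds are below $\varepsilon$. Then take $\tau$ large, and then $n$ large, in Lemma A.5. This gives (ii). It also gives (i), because output never exceeds $q_{\mathbf n}(1/4)$. ∎

### A.3 Verification of the Examples

*Verification of Example 1.* First let $\alpha\ge1$ and $w=1-\theta$. Then

$$r=w(1-w)^{1-\alpha}\int_0^1u^{\beta-1}(1-wu)^{\alpha-1}du,$$

so $r=\sum_{j\ge1}d_jw^j$ for $|w|<1$. By (2),

$$\frac{dr}{dw}=1-\frac{(\beta-1)r}{w}+\frac{(\alpha-1)r}{1-w}.$$

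Comparing coefficients gives $d_1=1/\beta$ and $(j+\beta-1)d_j=(\alpha-1)\sum_{i<j}d_i$ for $j\ge2$. All $d_j$ are thus nonnegative. Since $1-\varphi_{k+1}=(1+r\,d/dw)(1-\varphi_k)$, every $1-\varphi_k$ is a power series in $w$ with nonnegative coefficients. Hence $F$ is completely regular, with $\varphi'(1)=1+1/\beta$.

If $\alpha=1$, then $\varphi'$ is constant and (5) holds. If $\alpha>1$, then (2) gives $\varphi'(0)=\infty$, so (5) fails at $\ell=0$. The function in Theorem 3(iii) is proportional to $\theta^{\alpha-1}(1-\theta)^{\beta+1}$, which has a single peak at $(\alpha-1)/(\alpha+\beta)$.

Now let $\alpha<1$ and $\beta=1$. Then $P(q)=(1-q)^\gamma$ with $\gamma=1/\alpha>1$. Put $J=\lceil\gamma\rceil\ge2$. For a chain with polynomial $T$, define on $[0,1)$

$$\Phi(q)=\sum_{j\ge0}T(j)\binom\gamma j(-q)^j,\qquad h_i=(-1)^i\Phi^{(i)}.$$

For $j\ge J$, the coefficient of $q^j$ is zero or has sign $(-1)^J$. Hence $h_{J-1}$ is concave.

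We claim that for each $0\le i<J$ there is $z_i\in(0,1]$ such that

$$h_i>0>h_i'\ \text{ on }[0,z_i),\qquad h_i(z_i-)=0. \tag{11}$$

For the empty chain, take $z_i=1$. Suppose that (11) holds for some chain. For $i<J-1$, the identity $h_{i+1}=-h_i'$ gives $z_i\le z_{i+1}$ and $h_i(q)=\int_q^{z_i}h_{i+1}$. A tail integral of a log-concave function is log-concave (Bagnoli and Bergstrom, 2005). Descending from $h_{J-1}$, each $h_i$ is therefore log-concave on $[0,z_i)$.

Adding a tier of $n$ firms replaces $\Phi$ by $\Phi+q\Phi'/n$. On $[0,z_i)$, this multiplies $h_i$ by

$$\rho_i(q)=1+\frac in+\frac{q\,h_i'(q)}{n\,h_i(q)}.$$

The ratio $h_i'/h_i$ is negative and nonincreasing. It is also unbounded, because $\log h_i\to-\infty$ at $z_i$. Thus $\rho_i(0)>0$, $\rho_i'<0$, and $\rho_i$ has exactly one zero in $(0,z_i)$. With this zero as the new $z_i$, (11) holds for the longer chain.

The case $i=0$ verifies the hypotheses of Lemma A.2(b) at each tier. Output is therefore unique, and for $t<\bar\theta$ it solves $\Phi(q)=t$ in $(0,z_0]$. The consumer surplus profile satisfies $-g_C'=U'(q)/h_1(q)$. For the empty chain this equals $q$. Each tier divides it by a factor $\rho_1$, which is positive and decreasing on the range of outputs because $z_0\le z_1$. Hence $-g_C'$ is positive and increasing in $q$, so $g_C$ is convex. Lemma A.1 applies.

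The case $\beta=\alpha\le1/30$ is Corollary 1. ∎

*Verification of Example 2.* For Beta$(3,3)$,

$$S(\theta)=(1-\theta)^3(6\theta^2+3\theta+1),\qquad \varphi'(\theta)=\frac65+\frac{1+\theta}{15\theta^3}.$$

Thus $\kappa=4/3$, and (5) becomes $1+\ell\le17\ell^3$. Example 1 gives the threshold $1/3$.

In the two-state market, $t$ is $0.2$ or $0.4$, with mean $0.3$. On $[0.2,0.4]$ we have $\varphi'>1+\kappa$, so $S^\kappa$ is strictly concave there. The values of $(1-t)S(t)$ at $0.2$, $0.3$, and $0.4$ are $0.753664$, $0.585844$, and $0.409536$. The outer two average to $0.5816$, which is below the middle one. Full disclosure strictly lowers the expectation of both limits in Lemma A.5. For large $\tau$ and then large $n$, it therefore lowers all three surplus measures, while output is as small as desired. ∎
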